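# Polynomial-Time Causal Order Discovery for Quantum Combs of Bounded Kraus Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum comb with $n$ inputs and $n$ outputs, given as a black box with its wires in an unknown order. For every fixed wire dimension and Kraus rank, we give an algorithm that finds a causal order, together with an explicit circuit in that order that reproduces the process to diamond distance $\varepsilon$. It runs in time polynomial in $n$ and $1/\varepsilon$, with no assumption on the strength of causal influences. The earlier algorithm for this problem repeatedly removes a last tooth, and we show that it fails on a comb with three teeth and one qubit of memory. Our algorithm rests on two structural results. First, a constant number of outputs accounts for all the ways in which a comb of bounded rank can hide signalling. Second, for such combs, inverse-polynomial closeness of Choi states implies closeness in diamond norm, even when their causal orders differ.

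## I. Introduction

A process with many inputs and outputs often consists of interactions that take place one after another and share a small memory. Such processes are described by quantum combs [3]. Knowing the order of the interactions tells us which inputs can signal to which outputs, and is the first step towards a compact model of the process.

Quantum causal discovery was formulated in Ref. [4], and particular families of hypotheses were studied in Refs. [6,7]. The algorithm of Ref. [5] handles many systems but needs a full classical description of the process. Without further structure, obtaining one takes exponentially many queries even at low Kraus rank [8].

Bai, Wu, Zhu, Hayashi and Chiribella [1] asked whether the order can be found efficiently from black-box queries. They proposed to identify a last tooth, remove it and repeat, and they stated a polynomial guarantee for combs of low Kraus rank. However, removing a legitimate last tooth can leave a channel that is no longer a comb. Section III A gives a counterexample to Theorem 1 of Ref. [1]. In such cases the later version of the algorithm [2] returns the remaining wires as one unordered block. To our knowledge, no polynomial-time algorithm was known even for qubit wires and one qubit of memory.

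In this article, we solve the problem for every fixed wire dimension and Kraus rank. We also obtain more than Ref. [1] aimed for: the algorithm learns the interactions themselves, and its error is bounded on every input state, whereas Ref. [1] measures the error on the Choi state.

Several ingredients come from earlier work. We remove wires from the end, as in Ref. [1]. We use random purification [11,12] and the sequential disentangling method of matrix product state (MPS) tomography [9,10]. Our search adapts the commitment technique developed for directed pathwidth by Tamaki [13] and Nagamochi [14]. Our two structural results are quantum, error-tolerant counterparts of facts about regular branching programs [15]: if such a program has constant width and accepts some input, then it accepts an input of constant weight, and it accepts a constant fraction of all inputs.

## II. Preliminaries

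A channel $\mathcal C$ has inputs $A_1,\dots,A_n$ and outputs $B_1,\dots,B_n$, called *wires*, each of dimension $d\ge2$. Its Choi state $C$ is a state of the $2n$ wires, and its Kraus rank is the rank of $C$. Throughout, $d$ and an upper bound $r$ on the Kraus rank are fixed. Constants and degrees of polynomials may depend on them. We put $m=\lfloor\log_d r\rfloor$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for Schatten norms, and $\|\cdot\|_\diamond$ for the diamond norm. The *average norm* $\|Z\|_{\rm av}$ is $\|Z\|_2$ divided by the square root of the dimension of the domain of $Z$. The maximally entangled state is $\Phi$.

**Definition 1.** A *cut* is a set $X$ of wires, regarded as removed. For a state $\rho$ of the wires, let $\rho^X=\operatorname{Tr}_X\rho$. The *excess* $\operatorname{ex}X$ is the number of outputs in $X$ minus the number of inputs in $X$.

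A *path* is a sequence of cuts that adds one wire at a time. It is *complete* if it runs from $\emptyset$ to the set of all wires. Its *width* is its largest excess. A step from $X$ to $X+A$, with $A$ an input, has *error*
$$\|\rho^X-\rho^{X+A}\otimes I_A/d\|_1 .$$
A path is *$\delta$-valid* if all its input steps have error at most $\delta$.

Unless stated otherwise, $\rho=C$. The error of adding $A$ can only decrease when $X$ is enlarged, and
$$\operatorname{ex}(X\cup Y)+\operatorname{ex}(X\cap Y)=\operatorname{ex}X+\operatorname{ex}Y.\tag{1}$$

**Proposition 1** [3]. *$\mathcal C$ is a comb with teeth $(A_1,B_1),\dots,(A_n,B_n)$ if and only if the path adding $B_n,A_n,\dots,B_1,A_1$ is $0$-valid.*

We call an order $\delta$-valid if its alternating path is. A complete $\delta$-valid path of width at most 1 yields a $\delta$-valid order, obtained by pairing its $j$-th output with its $j$-th input. Indeed, this only postpones input steps.

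Let $\operatorname{top}_f(\rho)$ be the sum of the $f$ largest eigenvalues of $\rho$, interpolated linearly for real $f\geq0$. Define
$$a_s(X)=\operatorname{top}_{s\,d^{\operatorname{ex}X}}(\rho^X).$$
The following lemma is proved in Appendix A.

**Lemma 1.** *(a) $a_s$ does not decrease in an output step. In an input step it changes by at most the error.*

*(b) Suppose that $a_s(\emptyset)\ge1-\delta$ and that $\rho$ has a complete $\delta$-valid path on which $s\,d^{\operatorname{ex}X}$ is always an integer. Then $\rho$ is within $O(n^{3/2}\sqrt\delta)$ of the Choi state of a circuit of the following form. It starts from a pure memory state, reads and emits wires in the reverse order of the path by unitaries, has memory dimension $s\,d^{\operatorname{ex}X}$ at $X$, and discards its final memory. If $\rho$ has a given purification on $\mathbb C^s$, the bound also holds between the purified vectors.*

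Taking $\delta=0$ and numbering the wires in a true order, every comb of Kraus rank at most $r$ has a dilation $V_n$, where
$$V_k=W_k\cdots W_1\,(|0\rangle_M\otimes I).\tag{2}$$
Here $\dim M=r$ and $W_k:MA_k\to MB_k$ is unitary. Thus our promise is Assumption 1 of Ref. [1] with $d_M=r$. We write $\sigma_k$ for the memory state after $k$ teeth with maximally mixed inputs.

We use two published algorithms.

- **Random purification** [11], as stated in [12, Theorem 1.1]. There is a channel that maps $N$ copies of a state of rank at most $r$ to $N$ copies of one uniformly random purification on $\mathbb C^r$. It can be implemented to error $\delta$ in time polynomial in $N$, the number of qubits and $\log(1/\delta)$.
- **MPS learning in a given order** [10, Theorem 1.5]. Given copies of an $n$-site state, one can output, in time $\operatorname{poly}(n,\chi,1/\delta)$ and with probability $0.99$, an MPS of polynomial bond dimension. Its fidelity with the state is at least that of the best MPS of bond dimension $\chi$, minus $\delta$.

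## III. Causal order discovery for combs of bounded Kraus rank

Our main result is the following theorem, whose proof is in Appendix D.

**Theorem 1.** *Fix $d$ and $r$. Let $\mathcal C$ be a comb of Kraus rank at most $r$ whose $n$ teeth are in an unknown order. With probability at least $1-\kappa$, Algorithm 1 outputs an order of the wires and unitaries of the form (2) in that order, defining a comb $\mathcal D$ with*
$$\|\mathcal C-\mathcal D\|_\diamond\le\varepsilon .$$
*It accesses $\mathcal C$ only through copies of $C$. Its number of queries and its running time are $\operatorname{poly}(n,1/\varepsilon,\log(1/\kappa))$.*

### A. Limitation of removing a last tooth

Consider the qubit channel that prepares $B_1$ in $|0\rangle$, maps $A_1A_2$ to $B_2B_3$ by a controlled-$Z$ gate, and discards $A_3$. It has the form (2) with $r=2$: take $W_1$ and $W_3$ to be swaps, and $W_2$ a controlled-$Z$ followed by a swap.

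Each of $A_1,A_2$ signals to each of $B_2,B_3$. For small test thresholds, the first pair accepted by Algorithm 1 of Ref. [1] is therefore $(A_3,B_1)$. What remains is the controlled-$Z$ gate, which has no last tooth, so that algorithm halts without an order.

This obstacle is combinatorial. Apply controlled-$Z$ gates along the edges of any graph, and add $k$ constant outputs and $k$ discarded inputs. The Kraus rank is $2^k$. The inputs that signal to a set of vertex outputs form its closed neighbourhood. Hence a causal order exists exactly when the vertices can be listed so that every initial segment has at most $k$ outside neighbours, that is, when the pathwidth is at most $k$ [16].

### B. Key outputs

For a unitary channel, an input that signals to a set of outputs signals to one of them. At higher rank this fails, because one output can serve as the key that decrypts another. The next theorem, proved in Appendix B, limits this effect.

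**Theorem 2.** *For every circuit (2) and $\eta\in(0,1/2]$ there are a set $K$ of $O(1)$ outputs and a bound $\Lambda=\operatorname{poly}(n/\eta)$ with the following property. Let $k\le n$ and let $Q$ be a unitary on $B_1\cdots B_k$. Let $Z$ be an operator on $B_1\cdots B_kM$ and any spectator system, acting trivially on the members of $K$ among $B_1,\dots,B_k$. Then*
$$\|ZQV_k\|_{\rm av}\le\Lambda\|ZV_k\|_{\rm av}+\eta\|Z\|_{\rm av}.\tag{3}$$

We call the members of $K$ *keys*. Their number is bounded independently of $n$ and $\eta$, so an algorithm can try all choices.

### C. Compressing and shrinking a path

Let $\psi$ purify $C$ on an environment $E=\mathbb C^r$. To *compress* a path from $\emptyset$, we maintain a register $F_X$ and a vector $\psi_X$ on $F_X$ and the remaining wires. Initially $F_\emptyset=E$ and $\psi_\emptyset=\psi$.

An output step moves the output into the register. An input step chooses a unitary $G:F_{X+A}\otimes A'\to F_X$, where $A'$ is a copy of $A$, and sets
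$$\psi_{X+A}=\langle\Phi|_{AA'}G^\dagger\psi_X .$$
The *loss* of this step is $\|\psi_X-G(\psi_{X+A}\otimes\Phi)\|$. Since $\dim F_X=r\,d^{\operatorname{ex}X}$, every compressed cut has excess at least $-m$.

The squared loss is linear in the marginal of $\psi_X$ on $AF_X$, which has constant dimension. Tomography and a search over a net therefore find, in time $\operatorname{poly}(n/\theta)$, a unitary whose loss is within $\theta$ of optimal, and an estimate of that loss to within $\theta$. We say that $A$ *passes* at $X$ if this estimate is at most $3\theta$. If $d\nmid\dim F_X$, no input passes.

The gates of a segment from $X$ to $X'$ compose to a unitary $G$. It maps $F_{X'}$ and the copies of the segment's inputs to $F_X$ and the segment's outputs. For a Weyl (generalized Pauli) operator $P$ on $A'$, put $\hat P=GPG^\dagger$. The *strength* of a pair $(A,B)$ in the segment is
$$\max_{P,Q}\|[\hat P,Q]\|_{\rm av},$$
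where $Q$ ranges over the Weyl operators on $B$. It can be computed by contracting a tensor network of constant width.

**Function** $\mathtt{shrink}(X\to X',\gamma,S)$

1. Draw an arrow $A\to B$ when the strength exceeds $2\gamma$, and none when it is below $\gamma$. Between these values either choice is allowed.
2. Call $Y$ *closed* if $X\subseteq Y\subseteq X'$ and no arrow leaves $Y$.
3. Among the closed cuts containing $S$, find the largest one $Y$ of minimum excess.
4. Return the path from $X$ to $Y$ obtained by intersecting the cuts of the segment with $Y$.

Closed cuts are stable under union and intersection. By Eq. (1) the largest minimizer is unique, and a minimum-cut computation finds it [17]. Every cut $X_j$ of the segment is closed, so
$$\operatorname{ex}(X_j\cap Y)=\operatorname{ex}X_j+\operatorname{ex}Y-\operatorname{ex}(X_j\cup Y)\le\operatorname{ex}X_j .$$
Thus shrinking never increases the width.

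### D. The algorithm

Each cut below is stored with its compressed path. The inverse-polynomial thresholds $\theta$, $\gamma_c$ and $\gamma$ are fixed in Appendix D.

**Function** $\mathtt{advance}(X)$, for a given key set $K$

1. Let $c=\operatorname{ex}X$. If an input $A\notin X$ passes, return $X+A$.
2. If $c\le0$, then for each output $B\notin X\cup K$:
   - Set $X'\gets X+B$.
   - While $\operatorname{ex}X'>c$ and $\mathtt{advance}(X')$ succeeds, replace $X'$ by the result.
   - If $\operatorname{ex}X'\le c$, compress and return $\mathtt{shrink}(X\to X',\gamma_c,\emptyset)$.
3. Report failure.

The next function proposes sequences of final teeth. Removing one of the proposed sequences lowers the Kraus rank, up to a small error.

**Function** $\mathtt{stage}(r)$

1. Purify the copies of the Choi state on $\mathbb C^r$. Put the empty sequence on a list.
2. For every set $K$ of at most twice the number of outputs allowed by Theorem 2, start from $X=\emptyset$ and repeat $X\gets\mathtt{advance}(X)$ until it fails. Abandon $K$ if a required compression is impossible.
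3. For every cut $X^*$ on which $\mathtt{advance}$ was called, at any depth, and every $S\subseteq X^*$ with $|S|\le m$, compute $\mathtt{shrink}(\emptyset\to X^*,\gamma,S)$.
4. Extend each resulting path by at most two wires in all possible ways. If the extension has $u$ outputs and at least $u$ inputs, list the $u$ teeth that pair its $j$-th output with its $j$-th input.

**Algorithm 1**

1. Run $\mathtt{stage}(r)$. For each listed sequence, discard its wires and recurse with $r-1$, down to rank 1. Keep all complete orders obtained.
2. For each order, learn an MPS description of $\psi$ and convert it to a comb by Lemma 1.
3. Output the comb whose purified Choi state has the largest estimated overlap with $\psi$.

## IV. From Choi states to arbitrary inputs

For general channels, the diamond distance can exceed the Choi distance by a factor exponential in $n$. The following theorem, proved in Appendix C, gives Algorithm 1 its worst-case guarantee.

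**Theorem 3.** *There is a constant $c=c(d,r)$ with the following property. Let $\mathcal C,\mathcal D$ be combs of Kraus rank at most $r$ on the same wires, possibly with different orders, and let $0<\varepsilon\le1/2$. Then*
$$\|C-D\|_1\le(\varepsilon/n)^c\quad\Longrightarrow\quad\|\mathcal C-\mathcal D\|_\diamond\le\varepsilon .$$

## V. Discussion

We have shown that bounded information loss is enough to discover the causal order of a comb and to learn the whole process in polynomial time. No faithfulness or conditioning assumption is needed.

The degree of our polynomial grows rapidly with $r$, and the algorithm acts jointly on many copies. It is therefore a complexity result rather than a practical protocol. We do not obtain the polynomial dependence on $r$ stated in Ref. [1]. By Section III A, that would give a quantum algorithm for pathwidth $k$ running in time $2^{O(k)}\operatorname{poly}(n)$, and we know of no such algorithm. It remains open whether time $f(d,r)(n/\varepsilon)^{c}$, with an absolute constant $c$, is possible. Our results also do not cover combs that lose information at every tooth.

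## Appendix A: Two lemmas on sequential circuits

*Proof of Lemma 1.* (a) Tracing out a wire multiplies the rank by at most $d$. Hence $\operatorname{top}_{df}(\operatorname{Tr}_B\rho)\ge\operatorname{top}_f(\rho)$ for integer $f$, and concavity extends this to real $f$. For input steps, note that $\operatorname{top}_f(\rho'\otimes I/d)=\operatorname{top}_{f/d}(\rho')$ and that $\operatorname{top}_f$ is 1-Lipschitz in trace norm.

(b) By (a), each $\rho^X$ is within $O(n\delta)$ of its normalized truncation to rank $s\,d^{\operatorname{ex}X}$. Let $\phi_X$ purify this truncation on a register of that dimension. In an output step, $\phi_X$ and $\phi_{X+B}$ purify $O(n\delta)$-close states on registers of equal dimension, once $B$ is counted with the register. In an input step the same holds for $\phi_X$ and $\phi_{X+A}\otimes\Phi$. Uhlmann's theorem relates each pair by a unitary, with error $O(\sqrt{n\delta})$. Compose these $2n$ unitaries. ∎

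If $\rho$ has a purification given as an MPS in the order of the path, this construction takes polynomial time, since it uses only Schmidt and polar decompositions.

**Lemma 2.** *Consider a circuit (2) with memory dimension $\chi$, and let $\eta\in(0,1)$. Put $\zeta=\eta^2/(d\chi)$ and $\lambda_0=\zeta^{\chi-1}/\chi$. There are projectors $\Pi_0=|0\rangle\langle0|,\Pi_1,\dots,\Pi_n$ of nondecreasing rank such that*
$$\sigma_k\ge\lambda_0\Pi_k,\qquad\|(I-\Pi_k)W_k\cdots W_{j+1}\Pi_j\|\le n\eta\quad(j\le k).$$
*In particular, for every unit vector $u\in M$,*
$$\|\langle u|V_n\|\le n\eta+\lambda_0^{-1/2}\|\langle u|V_n\|_{\rm av}.\tag{4}$$

*Proof.* List the eigenvalues of $\sigma_k$ in decreasing order, and let $t_i(k)$ be their sum from the $i$-th on. The memory evolves by unital channels, so by majorization $t_i(k)$ is nondecreasing in $k$.

Let $i_k$ be the largest $i$ with $t_i(k)\ge\zeta^{i-1}$, and let $\Pi_k$ project onto the top $i_k$ eigenvectors. Then $i_k$ is nondecreasing and $\sigma_k\ge\zeta^{i_k-1}\Pi_k/\chi$. Moreover,
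$$\zeta^{i_{k-1}}\ge\operatorname{Tr}[(I-\Pi_k)\sigma_k]\ge\frac{\zeta^{i_{k-1}-1}}{d\chi}\|(I-\Pi_k)W_k\Pi_{k-1}\|^2 .$$
So the last norm is at most $\eta$, and telescoping gives the second claim. Eq. (4) follows from $\lambda_0\|\Pi_nu\|^2\le\langle u|\sigma_n|u\rangle=\|\langle u|V_n\|_{\rm av}^2$. ∎

## Appendix B: Proof of Theorem 2

For an exact version of the theorem, the keys could be the outputs at which the rank of $\sigma_k$ increases. This choice gives no polynomial bound, because an eigenvalue may grow gradually from an arbitrarily small value. We therefore work with the Kraus operators of the memory.

For an interval $J$ of teeth, let $W_J$ be the product of its unitaries. Let $\mathcal E_J$ be the unital channel that it induces on $M$ for maximally mixed inputs. Let $g_s(J)$ be the weight of the Choi state of $\mathcal E_J$ outside its $s$ largest eigenvalues. Composing with a unital channel on either side acts unitally on the Choi state. Hence $g_s$ does not decrease when $J$ grows, and neither does the Kraus rank.

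**Lemma 3.** *Let $\mathcal E,\mathcal E'$ be unital channels with Kraus spans $\mathsf S,\mathsf S'$. If $\mathsf S$, $\mathsf S'$ and $\operatorname{span}(\mathsf S'\mathsf S)$ all have dimension $s$, then $\mathsf S$ contains an invertible matrix.*

*Proof.* The unital channel $\mathcal E'\otimes\mathrm{id}$ maps the projector onto $\mathsf S$ to a contraction of trace $s$ supported on $\operatorname{span}(\mathsf S'\mathsf S)$. This must be the projector onto that span. By unitality the complementary projectors correspond as well, so $\mathsf S'^\dagger\mathsf S'\mathsf S\subseteq\mathsf S$. Thus $\mathsf S$ is a left module over the unital $*$-algebra $\mathcal A$ generated by $\mathsf S'^\dagger\mathsf S'$. This algebra contains the Kraus span of $\mathcal E'^\dagger\mathcal E'$, so $\dim\mathcal A\ge s$.

Write $M=\bigoplus_i\mathbb C^{n_i}\otimes\mathbb C^{m_i}$, with $\mathcal A$ acting fully on the first factors. Then $\mathsf S=\bigoplus_i\mathbb C^{n_i}\otimes\mathsf S_i$, where $\mathsf S_i\subseteq\operatorname{Hom}(M,\mathbb C^{m_i})$. The image of the $i$-th central projector under $\mathcal E^\dagger$ is a contraction of trace $n_im_i$ and rank at most $m_i\dim\mathsf S_i$. Therefore $\dim\mathsf S_i\ge n_i$. Since $\sum_in_i\dim\mathsf S_i=s\le\sum_in_i^2$, equality holds for each $i$.

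Choose bases $\{x_{ij}\}_j$ of the spaces $\mathsf S_i$. The kernel of $\bigoplus_i\sum_j|j\rangle\otimes x_{ij}\in\mathsf S$ is the common kernel of $\mathsf S$, which is zero. ∎

Below, "hull" means absolutely convex hull, balls are taken in operator norm, and every wire is identified with $\mathbb C^d$. We use three kinds of sets:

- $\mathcal K_J\subseteq\operatorname{End}(M)$ is the hull of the matrices $\langle u|W_J|v\rangle$, for unit vectors $u,v$ on the wires.
- For a compact set $\mathcal B\subseteq\operatorname{End}(M)$, $\mathcal B^\sharp$ is the hull of the operators $x\otimes Z$, with $x\in\mathcal B$ and $Z$ a contraction on the wires.
- $\mathcal M_{J,K}$ is the hull of the operators $QW_JZ$, with $Q$ a contraction on the outputs in $K$ and $Z$ a contraction on the inputs.

Every compact subset of $\operatorname{End}(M)$ has a *spanner* [18]: at most $r^2$ independent members that express all the others with coefficients of modulus at most 1. A basis of maximal volume has this property. It follows that an operator whose matrix elements lie in the hull of $\mathcal B$ belongs to $r^2\mathcal B^\sharp$. In particular, $W_J\in r^2\mathcal K_J^\sharp$. Also, $\mathcal K_J$ contains the Kraus operators of $\mathcal E_J$, and $\mathcal K_{J'}\mathcal K_J\subseteq\mathcal K_{J\cup J'}$ when $J'$ immediately follows $J$.

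Let $N\ge\max(n,2)$ be a size parameter. Consider a family of intervals, ranging over all circuits and all $N$. We call it *tame* if for every $b$ there is a constant $c$ such that each member $J$ has a set $K$ of at most $c$ outputs for which $\mathcal K_J^\sharp$ lies within distance $N^{-b}$ of $N^c\mathcal M_{J,K}$.

Single teeth form a tame family, since $\langle u|W|v\rangle\otimes I=\sum_j|j\rangle\langle u|W|v\rangle\langle j|$. Concatenating boundedly many members of tame families preserves tameness, as one sees by multiplying the approximations.

**Lemma 4.** *The family of all intervals is tame.*

*Proof.* We show by induction on $s$ that $\mathcal J_s=\{J:g_s(J)\le N^{-c_s}\}$ is tame for some constant $c_s$. With $c_0=1$ the family $\mathcal J_0$ is empty, while $\mathcal J_{r^2}$ contains all intervals.

In the induction step, $H$ denotes a power of $N$ whose exponent depends only on $d,r,c_{s-1}$. It may be enlarged a bounded number of times. A quantity is *negligible* if it can be made smaller than any prescribed power of $1/N$ by increasing $c_s$. The final choice of $c_s$ will not depend on $b$.

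*Step 1: blocks.* Split $J\in\mathcal J_s$ greedily into shortest *blocks* with $g_{s-1}>N^{-c_{s-1}}$, followed by a remainder. A block is one tooth, possibly preceded by a member of $\mathcal J_{s-1}$, so blocks and remainders are tame. We may split off the remainder and the last block. Thus we assume that $J$ consists of blocks $1,\dots,q$, is followed by a block $q+1$, and $g_s([1,q+1])\le N^{-c_s}$. From now on, indices count blocks.

For an interval $I$ of blocks, let $\mathsf S_I$ be the span of the top $s$ eigenvectors of the Choi state of $\mathcal E_I$. Their eigenvalues are at least $1/H$, so the unit ball of $\mathsf S_I$ lies in $H\mathcal K_I$. Apply Eq. (4) with memory $M\otimes M$, initial state $\Phi$ and $u\perp\mathsf S_I$. It shows that $\mathcal K_I$ is within negligible distance of $\mathsf S_I$. By equality of dimensions:

($*$) Any $s$-dimensional subspace whose unit ball lies in $H\mathcal K_I$ is negligibly close to $\mathsf S_I$.

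*Step 2: a change of basis.* For a unital channel with Kraus operators $x_\alpha$, put $p(\mathcal E)=\mathbb E|\det\sum_\alpha\xi_\alpha x_\alpha|^2$, where the $\xi_\alpha$ are independent standard complex Gaussians. This is a polynomial in the Choi state, and it vanishes exactly when the Kraus span has no invertible element. Let $\lambda_s$ denote the $s$-th largest Choi eigenvalue.

The Łojasiewicz inequality [19] states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f=0$ implies $g=0$, then $|g|^{c}\le c|f|$ for some $c$, provided $|g|\le1$. By Lemma 3, it gives
$$\big(\lambda_s(\mathcal E)\lambda_s(\mathcal E')\big)^c\le c\,\big(g_s(\mathcal E'\mathcal E)+p(\mathcal E)\big)$$
for all unital channels on $M$. Taking $\mathcal E=\mathcal E_{[1,a]}$ and $\mathcal E'=\mathcal E_{a+1}$ yields $p(\mathcal E_{[1,a]})\ge1/H$. Hence $\mathsf S_{[1,a]}$ contains a matrix $y_a$ with $\|y_a^{\pm1}\|\le H$.

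Put $y_0=\mathbb 1$, the identity on $M$. By ($*$), applied to $\mathsf S_ay_{a-1}$, there is $x_a\in\mathsf S_a$ with $x_ay_{a-1}-y_a$ negligible. Each $y_a^{-1}x_ay_{a-1}$ is then negligibly close to $\mathbb 1$. So $p_a=x_a\cdots x_1$ is negligibly close to $y_a$.

Replace $W_{(a,e]}$ by $p_e^{-1}W_{(a,e]}p_a$, and transform $\mathcal K$ and $\mathsf S$ in the same way. Products are respected, and all preceding estimates change by at most a factor $H$. We now have
$$\mathbb 1\in\mathsf S_a\ \text{ for every block }a,\qquad\|W_I^{\pm1}\|\le H\ \text{ for every interval }I\subseteq J .$$

*Step 3: local defects.* Let $\pi_i$ be the orthogonal projection onto $\mathsf S_i$. Since $\mathbb 1\in H\mathcal K_i$, the unit ball of $\mathsf S_{i+1}$ lies in $H\mathcal K_{[i,i+1]}$. By ($*$), the set of *defects*
$$\mathcal D_i=(1-\pi_{i+1})\mathcal K_{[i,i+1]}\subseteq H\mathcal K_{[i,i+1]}$$
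consists of matrices of negligible norm.

For $I=[a,e]$, let $\mathcal G_I$ be the hull of $\mathcal K_I$ and the unit ball of $\mathsf S_e$. For empty $I$, let it be the hull of $\mathbb 1$. We claim that, for nonempty $I$, every $x\in\mathcal G_I$ can be written as
$$x\otimes I_{\rm wires}=W_{(a,e]}z+z',\quad z\in H\mathcal K_a^\sharp,\quad z'\in H\Big(\bigcup_{a\le i<e}\mathcal G_{(i+1,e]}\,\mathcal D_i\,\mathcal G_{[a,i)}\Big)^\sharp.\tag{5}$$
Here wire operators may act on all wires of $I$.

The case $a=e$ is immediate. Otherwise, starting from $z_a\in H\mathcal K_a^\sharp$, define $z_{i+1}=\pi_{i+1}(W_{i+1}z_i)$ and $\Delta_i=W_{i+1}z_i-z_{i+1}$. Then
$$W_{(a,e]}z_a=z_e+\sum_{a\le i<e}W_{(i+1,e]}\Delta_i .\tag{6}$$
The norm of $\Delta_a$ is negligible, and for $i>a$ the norm of $\Delta_i$ is a negligible multiple of $\|z_i\|$. Applying Eq. (6) to successive endpoints gives $\|z_i\|\le H$ uniformly. Hence $\Delta_i\in H\mathcal D_i^\sharp$, and the sum in Eq. (6) has the form required of $z'$.

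Take $z_a=W_a$ and pass to a matrix element. This reduces the claim for $x\in\mathcal K_I$ to the claim for the unit ball of $\mathsf S_e$. For the latter, restrict $z_a$ to $\mathsf S_a\otimes\operatorname{End}(\text{wires})$. The linear map $z_a\mapsto z_e$ satisfies $\|z_e\|\ge\|z_a\|/H$ by Eq. (6). By dimension, it is a bijection onto $\mathsf S_e\otimes\operatorname{End}(\text{wires})$. Solving $z_e=x\otimes I_{\rm wires}$ proves Eq. (5).

*Step 4: selecting the keys.* To form a *word of order $j$*, choose $j$ disjoint windows $[i,i+1]$ in $J$, a defect for each window, and an element of $\mathcal G_I$ for each of the $j+1$ gaps $I$. Multiply these in time order.

Put $\Theta=16r^2NH$. Choose $c_s$ so large that $\Theta^j\|w\|\le N^{-j}$ for every word $w$ of order $j\ge1$. Given $b$, let $\mathcal B$ be the hull of the ball of radius $N^{-b}$ and of all weighted words $\Theta^jw$. Only orders $j\le b$ are needed to generate $\mathcal B$.

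Take such a word $w$. In $w\otimes I$, replace each nonempty gap factor by its term $W_{(a,e]}z$ from Eq. (5), and call the result $\tilde w$. Each correction $z'$ raises the order by one, so
$$\Theta^j(w\otimes I-\tilde w)\in\big((1+H/\Theta)^{j+1}-1\big)\mathcal B^\sharp\subseteq\frac1{4r^2}\mathcal B^\sharp .$$
Up to right multiplication by wire operators, $\tilde w$ differs from $W_J$ only on the $j$ windows and on the first blocks of the gaps. On each of these it carries an element of $H\mathcal K$. These intervals are tame, so $\Theta^j\tilde w$ is within $N^{-b}/(4r^4)$ of $N^c\mathcal M_{J,K_w}$, with $c$ and $|K_w|$ bounded. An error of that size lies in $\mathcal B^\sharp/(4r^2)$.

Choose a spanner of the generators of $\mathcal B$, and let $K$ be the union of the sets $K_w$ of its words. Writing $\mathcal U$ for the unit ball of operators, we obtain
$$\mathcal B^\sharp\subseteq r^2N^c\mathcal M_{J,K}+r^2N^{-b}\,\mathcal U+\tfrac12\mathcal B^\sharp .$$
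Iterating removes the last term and doubles the other two. Since $\mathcal K_J\subseteq\mathcal B$ and $b$ is arbitrary, $\mathcal J_s$ is tame. ∎

*Proof of Theorem 2.* Apply Lemma 2 with parameter $\eta_0=\eta/(4n\sqrt r)$. The rank of $\Pi_k$ is constant on at most $r$ stretches of time. For the first time $k_0>0$ of each stretch, apply Lemma 4 to the teeth $1,\dots,k_0$, with $b=1$ and a sufficiently large $N=\operatorname{poly}(n/\eta)$. Let $K$ be the union of the key sets.

Let $k$ lie in the stretch that starts at $k_0\ge 0$. Put $U=W_k\cdots W_{k_0+1}$ and $Z'=ZU$. The projectors $\Pi_k\otimes I$ and $U(\Pi_{k_0}\otimes I)U^\dagger$ have equal rank, so by Lemma 2 they are within $n\eta_0$ of each other. Also $\|(I-\Pi_k)V_k\|\le n\eta_0$. Since $Q$ commutes with $\Pi_k$,
$$\|ZQV_k\|_{\rm av}\le\sqrt r\,\|Z'\Pi_{k_0}\|_{\rm av}+\tfrac\eta2\|Z\|_{\rm av}\le\sqrt{r/\lambda_0}\,\|Z'\sigma_{k_0}^{1/2}\|_{\rm av}+\tfrac\eta2\|Z\|_{\rm av}.$$
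Write $\sigma_{k_0}=\sum_\alpha x_\alpha|0\rangle\langle0|x_\alpha^\dagger$ with at most $r^2$ Kraus operators. The operator $Z'$ commutes with all operators on the keys among the first $k_0$ outputs. Lemma 4 therefore gives
$$\|Z'(x_\alpha|0\rangle\otimes I)\|_{\rm av}\le N^c\|ZV_k\|_{\rm av}+\sqrt r\,N^{-1}\|Z\|_{\rm av},$$
which is trivial if $k_0=0$. Summing over $\alpha$ proves Eq. (3). ∎

## Appendix C: Proof of Theorem 3

Fix a numbering of the inputs and of the outputs. An isometry with environment $\mathbb C^s$ is *$w$-sequential* if it can be implemented from a pure memory state by unitaries that read the inputs and emit the outputs in order, never having read more than $w$ inputs beyond the number of outputs emitted.

**Lemma 5.** *For fixed $s,w$ there is a constant $c$ such that two $w$-sequential isometries with the same numbering and $\|U-U'\|_{\rm av}\le(\varepsilon/n)^c$ satisfy $\|U-U'\|\le\varepsilon$, for $\varepsilon\le1/2$.*

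*Proof.* If there are at most $w$ inputs, all dimensions are bounded. Otherwise, postpone outputs so that both circuits read $w$ inputs and then alternate, with memory dimension $sd^w$. Fix basis vectors for the first $w$ inputs, the last $w$ outputs and the environment. Each of these $O(1)$ blocks of $U-U'$ has the form $2\langle u|V$, where $V$ is a circuit (2) on the direct sum of the two memories. Apply Eq. (4). ∎

*Proof of Theorem 3.* Let $\delta=\|C-D\|_1$, and write $\mathcal C$ in the form (2). By Uhlmann's theorem, $\mathcal D$ has a dilation $V'$ with $\|V_n-V'\|_{\rm av}\le\sqrt\delta$. The alternating path of $\mathcal D$ is $2\delta$-valid for $C$. Let $\Omega_k$ be the set of wires of the first $k$ teeth of $\mathcal C$. Intersecting the cuts $X$ of that path with $\Omega_k$ gives a $2\delta$-valid path for the marginal on $\Omega_k$.

We first bound its excess. Put $Y=\Omega_k\setminus X$, so that $\operatorname{ex}(X\cap\Omega_k)=-\operatorname{ex}Y$. For small $\delta$, strong subadditivity and Fannes' inequality bound the entropy of $Y$ in the state $C$:
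$$S(Y)\le S(\Omega_k)+S(X^c)\le\log r+\log(rd)+1 .$$
The inputs of $Y$ are maximally mixed. The state of its outputs is at most $r$ times the maximally mixed state. The Araki–Lieb inequality therefore gives $S(Y)\ge|\operatorname{ex}Y|\log d-\log r$. Hence $|\operatorname{ex}Y|\le w$ for a constant $w\geq1$.

Apply Lemma 1 with $s=rd^w$, embedding $M$ in $\mathbb C^s$ and extending each $W_k$ unitarily. We obtain $w$-sequential isometries $U_k$, in the order inherited from $\mathcal D$, with $U_0=V_0$ and $\|U_k-V_k\|_{\rm av}=O(n^{3/2}\sqrt\delta)$.

Thus $U_{k+1}$ and $W_{k+1}(U_k\otimes I)$ are close in average norm. Both are $(w+2)$-sequential if $A_{k+1}$ is read first and $B_{k+1}$ is emitted last. For $c$ large enough, Lemma 5 bounds their operator distance by $\varepsilon/(4n)$. Telescoping gives $\|U_n-V_n\|\le\varepsilon/4$. Lemma 5 also gives $\|U_n-V'\|\le\varepsilon/4$. Finally, $\|\mathcal C-\mathcal D\|_\diamond\le2\|V_n-V'\|\le\varepsilon$. ∎

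## Appendix D: Proof of Theorem 1

We first analyse one call of $\mathtt{stage}(r)$, conditioned on all its tomographic estimates being accurate. In the analysis, the wires are numbered in a true order, and $\psi$ is the Choi vector of $V_n$. The cuts on the alternating path of this order are called *true*.

### Parameters

Let $\lambda\in(0,1/2]$ be given, and let $k^*$ be the least $k$ with $\sigma_k\ge\lambda I$. Assume for now that it exists. Let $T^*$ be the true cut consisting of the teeth after $k^*$. Its wires, and the true cuts contained in it, are called *late*.

Apply Theorem 2 to the first $k^*$ teeth with $\eta=\sqrt\lambda/2$, obtaining keys $K_1$. The mean of $\|ZQV_{k^*}\|_{\rm av}^2$ over Weyl operators $Q$ is $r\|Z\sigma_{k^*}^{1/2}\|_{\rm av}^2\ge\lambda\|Z\|_{\rm av}^2$. The later teeth are unitary and can be absorbed into $Z$. Hence every $Z$ on the outputs and $E$ that acts trivially on $K_1$ satisfies
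$$\|Z\|_{\rm av}\le\Lambda_1\|Z\psi\|,\qquad1\le\Lambda_1=\operatorname{poly}(n/\lambda).\tag{7}$$

Put $L=40\,n\,r\,d^{m+2}\Lambda_1^2$ and $\gamma=\lambda/L^5$. Apply Theorem 2 again to the first $k^*$ teeth, with $\eta_2=\gamma/(8\Lambda_1)$, obtaining $K_2$ and $\Lambda_2\ge1$. Set
$$\theta=\min\Big\{L^{-10m-24},\Big(\frac{\gamma}{8\Lambda_1\Lambda_2}\Big)^2\Big\},\qquad\theta_c=L^{5(2-c)}\theta,\qquad\gamma_c=L^3\theta_{c+1}.$$
These thresholds depend only on $n,\lambda,d,r$. We study the run with $K=K_1\cup K_2$. No late output is a key.

### Compression errors

Call a path from $\emptyset$ *admissible* if it avoids $K$ and has width at most $m+2$. The *lost weight* at $X$ is $t=1-\|\psi_X\|^2$, the sum of the squared losses. The marginal $\rho$ of $\psi_X$ on the wires satisfies $\rho\le C^X$, so $\|\rho-C^X\|_1=t$.

**Lemma 6.** *Consider an admissible path compressed up to $X$, with $t\le L^{-3}$.*

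*(a) The marginal of $\psi_X$ on $F_X$ is at least $I/L$.*

*(b) An input step at $X$ with error $h$ and loss $\ell$ satisfies $h\le4\ell+2t$. If $h\le L^{-3}$, some unitary has loss at most $L(h+t)$.*

*Consequently, if $\theta\le h\le L^{-3}$, every admissible $h$-valid path can be compressed, and choosing each loss within $\theta$ of optimal keeps the lost weight below $L^3h^2$.*

*Proof.* Let $f=\dim F_X$, and let $G$ be the unitary of the whole path. Then $\|\psi-G(\psi_X\otimes\Phi)\|=\sqrt t$. For a rank-one projector $Z$ on $F_X$, Eq. (7) applied to $GZG^\dagger$ gives
$$\|Z\psi_X\|\ge\frac1{\Lambda_1\sqrt f}-\sqrt t\ge L^{-1/2}.$$
This proves (a).

Let $\bar\rho=\operatorname{Tr}_A\rho\otimes I_A/d$. A step of loss $\ell$ places $\rho$ within $2\ell$ of an operator that is maximally mixed and uncorrelated on $A$. So $\|\rho-\bar\rho\|_1\le4\ell$, and $h\le4\ell+2t$.

Conversely, $\|\rho-\bar\rho\|_1\le\delta:=h+2t<1/(2L)$. By (a), $\rho$ has exactly $f$ nonzero eigenvalues, all at least $1/L$. Thus $\bar\rho$ has exactly $f$ eigenvalues above $1/(2L)$. Its truncation to these has the form $\hat\rho=\rho'\otimes I_A/d$, so $d\mid f$. As $\hat\rho$ is a best rank-$f$ approximation of $\bar\rho$, we have $\|\rho-\hat\rho\|_2\le2\delta$.

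The square root is $\sqrt{2L}$-Lipschitz on $\{0\}\cup[1/(2L),1]$. Hence
$$\|\sqrt\rho-\sqrt{\hat\rho}\|_2\le2\delta\sqrt{2L}\le L(h+t).$$
By Uhlmann's theorem, $\psi_X$ is this close to a purification $G(\phi\otimes\Phi)$ of $\hat\rho$. This proves (b).

For the last statement, induction along the path bounds each loss by $3Lh$ and the lost weight by $9nL^2h^2\le L^3h^2\le h$. ∎

The lost weight is quadratic in the error, and this prevents errors from compounding along the search. In particular, on admissible $\theta_{-m}$-valid paths our parameters give
$$t\le\theta/L.\tag{8}$$
On such paths, an input of zero error passes, and an input that passes has error at most $18\theta\le\theta_1$.

**Lemma 7.** *Suppose that a segment of an admissible compressed path satisfies $\|\psi_X-G(\psi_{X'}\otimes\Phi)\|\le e$, and that the lost weight at $X$ is $t$. Then shrinking it with threshold $\gamma'$ returns an $L(e+\gamma'+t)$-valid path.*

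*Proof.* Let a step of the new path add $A$ and arrive at the closed cut $Y'$. Average $\hat P$ over Weyl conjugations on the outputs in $X'\setminus Y'$. This gives a contraction $P'$ on $F_X$ and the outputs in $Y'\setminus X$, with $\|P'-\hat P\|_{\rm av}\le2n\gamma'$.

On $G(\psi_{X'}\otimes\Phi)$, the operator $\hat P$ acts as $P_A^T$. The marginal of this vector on the range of $G$ is at most $\dim F_{X'}$ times the maximally mixed state. Therefore
$$\|(P'-P_A^T)\psi_X\|\le e':=2e+2n\gamma'\sqrt{\dim F_{X'}} .$$
Consider the marginal on $A$ and the wires outside $Y'$. Applying $P'$ can only decrease it, and lowers its trace by at most $2e'$. So conjugation by $P_A^T$ changes it by at most $4e'$. Averaging over $P$ bounds the error of the step by $4e'+2t$. ∎

### The search

**Lemma 8.** *If $\mathtt{advance}(X)$ returns $Y$, then $Y\supsetneq X$ and $\operatorname{ex}Y\le\operatorname{ex}X$. The returned segment is $\theta_{\operatorname{ex}X}$-valid and has width at most 1. Moreover,*
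$$\operatorname{ex}(Y\cup T)\le\operatorname{ex}(X\cup T)\qquad\text{for all late }T.\tag{9}$$

*Proof.* We use induction on the time at which calls return. By the induction hypothesis, all current paths are $\theta_{-m}$-valid, so Eq. (8) holds. Each nested call has excess one more than its caller, so the depth is at most $m+1$. Adding an output raises $\operatorname{ex}(\,\cdot\cup T)$ by at most one, and by Eq. (9) returned results do not raise it. Thus every current cut $X'$ satisfies
$$\operatorname{ex}(X'\cup T)\le m+2\qquad\text{for all late }T.\tag{10}$$

A return in step 1 has the stated properties. Consider a return in step 2, and put $c=\operatorname{ex}X$, $h=\theta_{c+1}$ and $e=3nLh$. The segment from $X$ to $X'$ is $h$-valid, so its losses sum to at most $e$. By Lemma 7, the returned segment has error at most $L(e+\gamma_c+\theta)\le\theta_c$. Since $X'$ is closed and $\operatorname{ex}X'\le c$, the largest minimizer $Y$ differs from $X$ and has excess at most $c$.

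To prove Eq. (9), we show that for late $T$ there is no arrow from $A\in T$ to $B\notin T$. Continue the paths from $X$ to $X\cup T$ and from $X'$ to $X'\cup T$, following the true order. The new steps have zero error, and by Eq. (10) both paths are admissible. Compress them optimally.

The first continuation gives an operator $\hat P_1$ on $F_X$ and the outputs in $T\setminus X$. Both $\hat P$ and $\hat P_1$ act on $\psi_X$ as $P_A^T$, up to $2e$. The second continuation shows that $\psi_X$ is within $e$ of a vector $G_2(\psi_{X'\cup T}\otimes\Phi)$. By Lemma 6(a), the marginal of this vector on the range of $G_2$ is at least $1/L$ times the maximally mixed state. Both operators act on this range, so
$$\|\hat P-\hat P_1\|_{\rm av}\le6e\sqrt L .$$
Since $\hat P_1$ acts trivially on $B$, the strength of $(A,B)$ is at most $12e\sqrt L<\gamma_c$.

It follows that $Y\cap(X\cup T)$ is closed, so its excess is at least $\operatorname{ex}Y$. Eq. (1) now gives Eq. (9). ∎

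**Lemma 9.** *The function $\mathtt{advance}$ is called on some cut $X^*\supseteq T^*$.*

*Proof.* Call $X$ *good* if $\operatorname{ex}(X\cup T)\le1$ for all late $T$. The empty cut is good, and Eq. (9) preserves goodness. So the outer loop ends with a failure at a good cut.

Suppose that a call fails at a good cut $X\not\supseteq T^*$. Consider the first wire on the true path that is missing from $X$. It is not an input, because an input would have zero error and would pass. So it is a late output $B$. The cut $X+B$ is good, and in particular $\operatorname{ex}X\le0$.

The loop for $B$ was therefore executed and did not return. It ended with a failed call at a good cut of excess $\operatorname{ex}X+1$. The excess cannot exceed 1, so repeating this argument leads to a cut containing $T^*$. ∎

### Lowering the rank

**Lemma 10.** *Some sequence of teeth listed by $\mathtt{stage}(r)$ has a $\lambda$-valid alternating path, and either contains all wires or leaves a marginal within $O(n^{3/2}\sqrt\lambda)$ of the Choi state of a comb of Kraus rank at most $r-1$. For $r=1$ it contains all wires.*

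*Proof.* If $k^*$ does not exist, then $r\ge2$ and $a_{r-1}(\emptyset)>1-\lambda$. The empty sequence then works, by Lemma 1.

Otherwise, take $X^*$ from Lemma 9 and consider its whole path, with threshold $\gamma$. We claim that there is no arrow $A_k\to B_j$ with $j<k$. Put $U=W_n\cdots W_k$ and $Z=\hat P-UP_{A_k}U^\dagger$. Then $\|Z\psi\|\le2\sqrt\theta$ by Eq. (8), and $[\hat P,Q]=[Z,Q]$ for $Q$ on $B_j$.

If $k>k^*$, then $Z$ acts trivially on $K$, and Eq. (7) bounds the strength by $4\Lambda_1\sqrt\theta<\gamma$. If $k\le k^*$, apply Eq. (3) to $ZU$ at time $k-1$, with keys $K_2$. It gives $\|ZQ\psi\|\le2\Lambda_2\sqrt\theta+2\eta_2$. Since $[\hat P,Q]$ acts trivially on $K$, Eq. (7) yields
$$\|[\hat P,Q]\|_{\rm av}\le\Lambda_1\big(4\Lambda_2\sqrt\theta+2\eta_2\big)<\gamma .$$
This proves the claim. Hence $X^*\cap T$ is closed for every true cut $T$.

For $S\subseteq T^*$, let $Y(S)$ be the cut returned by $\mathtt{shrink}$. By Lemma 7 its path is $2L\gamma$-valid. By Lemma 6 this path can be compressed, so $\operatorname{ex}Y(S)\ge-m$. Since $T^*$ is closed, $\operatorname{ex}Y(S)\le0$. If $Y(S)$ misses a wire of $T^*$, adding that wire to $S$ strictly raises the minimum excess, because $Y(S)$ is the largest minimizer. So $Y=Y(S)$ contains $T^*$ for some $S\subseteq T^*$ with $|S|\le m$.

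For true $T\supseteq T^*$, the cut $Y\cap T$ is closed and contains $S$. Eq. (1) gives $\operatorname{ex}(Y\cup T)\le\operatorname{ex}T$. Thus the path to $Y$, continued in the true order, is a complete $2L\gamma$-valid path of width at most 1. If $r=1$, then $k^*=0$ and $Y$ already contains all wires.

For $r\ge2$, let $T'$ be $T^*$ together with tooth $k^*$, and put $Y'=Y\cup T'$. Then $\operatorname{ex}Y'\le0$, and the algorithm lists the teeth obtained from the path to $Y'$. They are the last teeth of the $2L\gamma$-valid order given by the complete path. Let $Y''\subseteq Y'$ be the set of their wires.

The state $C^{T'}$ has the same nonzero spectrum as $\sigma_{k^*-1}$, so $a_{r-1}(T')>1-\lambda$. There is a $2L\gamma$-valid path from $T'$ to $Y'$, and another from $Y''$ to $Y'$ that has only input steps. Lemma 1(a) gives
$$a_{r-1}(Y'')\ge1-\lambda-4nL\gamma\ge1-2\lambda .$$
Apply Lemma 1(b) to $C^{Y''}$ and the rest of the order. ∎

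*Proof of Theorem 1.* There are polynomially many choices of $K$ and $S$. For each $K$, every successful call enlarges the cut and the depth is bounded. So there are $n^{O(m+1)}$ calls, and a stage takes time $\operatorname{poly}(n/\lambda)$. Within this time, all its estimates can be made accurate except with probability $\lambda$. The required copies are purified together at the start.

We show by induction on $r$ that, for any $\delta$, step 1 of Algorithm 1 lists a $\delta$-valid order with probability $1-\delta$ in time $\operatorname{poly}(n/\delta)$. For $r=1$ this is Lemma 10. For larger $r$, let $N$ bound the number of copies used at rank $r-1$ and accuracy $\delta/2$. Choose an inverse-polynomial $\lambda$ so that both $\lambda$ and the distance in Lemma 10 are at most $\delta/(8N)$.

On the sequence given by Lemma 10, the recursive call behaves as it would on an exact comb, up to probability $\delta/8$. Passing from that comb to the actual marginal changes the error of each step by at most $\delta/4$. The concatenated order is therefore $\delta$-valid. The recursion has depth $r$ and polynomial branching, which completes the induction.

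By Lemma 1, in a $\delta$-valid order $\psi$ is within $O(n^{3/2}\sqrt\delta)$ of an MPS of bond dimension $rd$, with $E$ as its last site. The MPS learner returns a vector within $\operatorname{poly}(n)\sqrt\delta$ of $\psi$, up to phase. The order is $\operatorname{poly}(n)\sqrt\delta$-valid for this vector. The construction in Lemma 1 turns it into a comb of the form (2), with Choi vector within $\operatorname{poly}(n)\,\delta^{1/4}$ of $\psi$.

We estimate the squared overlap of each candidate with $\psi$ to within $\delta$, by running the candidate's preparation circuit backwards. The best candidate satisfies $\|C-D\|_1\le\operatorname{poly}(n)\,\delta^{1/4}$. For a sufficiently small $\delta=\operatorname{poly}(\varepsilon/n)$, Theorem 3 gives $\|\mathcal C-\mathcal D\|_\diamond\le\varepsilon$.

One run succeeds with probability at least $0.9$. Repeating it $O(\log(1/\kappa))$ times, with correspondingly reliable overlap estimates, and keeping the best candidate gives confidence $1-\kappa$. ∎
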